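# A short proof that AdaLoss converges in two-layer networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Xie, Du and Ward showed that AdaLoss, a stepsize rule driven by the accumulated loss, trains a wide two-layer ReLU network in polynomial time from any initial stepsize. We give a short, self-contained proof with their width and iteration bounds. One telescoping sum keeps the weights near initialization in both the unstable and the stable phase, and the stepsize rule itself limits the growth of the loss. We also make explicit a dependence on the scale parameter $\eta$, and show that the constants in the original statement cannot be uniform in $\eta$.

## 1 Introduction

Gradient descent becomes unstable when its stepsize is too large for the curvature of the loss, and that curvature is seldom known in advance. Adaptive methods respond by shrinking the stepsize according to what they observe during training. AdaLoss, studied by Wu, Xie, Du and Ward [1], observes only the loss. Their main theorem [1, Theorem 4.2] says that this suffices to fit the training data with an over-parameterized two-layer network.

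Their proof is given as a sketch. It combines a four-term expansion of the squared residual, an induction on three inequalities, a logarithmic summation lemma from [3], their analysis of linear regression, and the trajectory approximation of [6]. This note asks:

> *How little is needed to prove that AdaLoss recovers from an unstable stepsize?*

**Contributions.** Our proof uses none of those five components. Three short lemmas give polynomial-time convergence for all hyper-parameters.

First, the residual follows a linear recursion, up to an error controlled by the distance travelled. This holds for every stepsize and needs no induction (Lemma A.1).

Second, a weighted $\ell_1$ norm of the residual bounds the distance travelled over the whole run (Lemma A.2).

Third, an AdaLoss step has bounded length, so the residual after an unstable step is bounded regardless of its previous size. Increases in the loss therefore do not accumulate (Lemma A.3).

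To reach the burn-in time stated in [1], we follow the top eigencomponent of the residual, as that paper does. This needs a lower bound on the initial component, which the sketch in [1] leaves out. We prove it in Lemma B.1.

**Related Work.** The argument draws on two lines of research.

*Adaptive Gradient Methods.* The closest works are [1] and its predecessor [2], which accumulates the residual norm without squaring it. We know of no other proof of the theorem. Splitting a run at the stability threshold and telescoping the accumulator are techniques from [2, 3, 4]. The summation in Lemma A.3 follows [1, 2].

*Global Convergence for Neural Networks.* Du et al. [5] control the Gram matrix by counting neurons near their activation boundary, and Song and Yang [7] sharpen the count by concentration. Perturbed linear recursions for the residual appear in [6, 8]. Oymak and Soltanolkotabi [9] use averaged Jacobians and potentials that trade residual against path length. Lemma A.2 adapts the coordinatewise path-length bound of Gupta, Balakrishnan and Ramdas [10]. Expanding a ReLU kernel in Hadamard powers is standard; see [11]. The only results we invoke without proof are the classical ones listed in Appendix B.

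**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\circ$ for the entrywise product. Constants in $O(\cdot)$ depend only on the label bound $Y$ below.

## 2 AdaLoss Stepsize

Let $u(k)\in\mathbb R^n$ be the predictions of a model with weights $W(k)$, and let $e_k=u(k)-y$ be the residual. Given $b_0,\eta,\alpha>0$, AdaLoss minimizes $\mathcal L=\frac12\|u-y\|^2$ by
$$
b_{k+1}^2=b_k^2+\alpha^2\sqrt n\,\|e_k\|^2,\qquad W(k+1)=W(k)-\frac{\eta}{b_{k+1}}\nabla\mathcal L(W(k)).\tag{1}
$$

Multiplying $b_0,\eta,\alpha$ by a common factor does not change the weights. In the rest of this section and in Appendix A, we therefore replace $b_k$ by $b_k/\eta$. The stepsize is then $1/b_{k+1}$, where
$$
b_{k+1}^2=b_k^2+\beta\|e_k\|^2,\qquad \beta=\alpha^2\sqrt n/\eta^2 .
$$
Define the step length $\ell_k=\|e_k\|/b_{k+1}$ and the path length $P_k=\sum_{j<k}\ell_j$. Since $b_{k+1}^2\ge\beta\|e_k\|^2$ and $b_{k+1}-b_k=\beta\|e_k\|^2/(b_k+b_{k+1})$,
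$$
\ell_k\le\beta^{-1/2},\qquad \tfrac12\beta\|e_k\|\ell_k\le b_{k+1}-b_k\le\beta\|e_k\|\ell_k .\tag{2}
$$

## 3 AdaLoss in Two-Layer Networks

The setting is that of [1, 5].

**Assumption 3.1.** The data satisfy $\|x_i\|=1$ and $|y_i|\le Y$ for $i=1,\dots,n$.

With $\sigma(z)=\max\{z,0\}$, the predictions and gradients are
$$
u_i=\frac1{\sqrt m}\sum_{r=1}^m a_r\sigma(w_r^\top x_i),\qquad
\frac{\partial\mathcal L}{\partial w_r}=\frac{a_r}{\sqrt m}\sum_{j=1}^n(u_j-y_j)\,x_j\,\mathbb I\{w_r^\top x_j\ge0\}.
$$
The initial weights $w_r(0)\sim N(0,I)$ and the uniform signs $a_r\in\{\pm1\}$ are independent. Only the $w_r$ are trained.

**Definition 3.1.** The Gram matrix $H=H^\infty$ has entries
$$
H_{ij}=\mathbb E_{w\sim N(0,I)}\big[x_i^\top x_j\,\mathbb I\{w^\top x_i\ge0,\ w^\top x_j\ge0\}\big]=x_i^\top x_j\,\frac{\pi-\arccos(x_i^\top x_j)}{2\pi}.
$$

**Assumption 3.2.** The smallest eigenvalue $\lambda_0$ of $H$ is positive.

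Let $v_1,\dots,v_n$ be orthonormal eigenvectors of $H$, with eigenvalues $L=\lambda_1\ge\dots\ge\lambda_n=\lambda_0$, and let $\kappa=L/\lambda_0$. The diagonal entries of $H$ equal $1/2$, so
$$
2\lambda_0\le1\le 2L\le\min\{n,\kappa\}.\tag{3}
$$

**Theorem 3.1 (AdaLoss Convergence for Two-layer Networks).** *Suppose Assumptions 3.1 and 3.2 hold. Let $0<\varepsilon\le1/2$, $0<\delta<1$, and $\chi=\mathbb I\{b_0<\eta(\lambda_0+L)/2\}$. Suppose that*
$$
m\ge C_Y\left(\frac{n^8}{\lambda_0^4\delta^3}+\chi\,\frac{\eta^4n^6}{\alpha^4\lambda_0^2\delta^2\varepsilon}\right),\tag{4}
$$
*where $C_Y$ is a sufficiently large constant depending only on $Y$. Then, with probability at least $1-\delta$, the iteration (1) satisfies $\min_{k\le T}\|y-u(k)\|^2\le\varepsilon$ for the following $T$.*

**(a)** *If $b_0\ge\eta(\lambda_0+L)/2$,*
$$
T=O\left(\Big(\frac{b_0}{\eta\lambda_0}+\frac{\alpha^2n^{3/2}}{\eta^2\lambda_0^2\delta}\Big)\log\frac n{\delta\varepsilon}\right).
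$$

**(b)** *If $0<b_0<\eta(\lambda_0+L)/2$,*
$$
T=O\left(\frac{\eta^2\sqrt{L/n}}{\alpha^2\varepsilon}+\Big(\frac{\alpha^2n^{3/2}}{\eta^2\lambda_0^2\delta}+\frac{L^2}{\lambda_0^2}\Big)\log\frac n{\lambda_0\delta\varepsilon}\right).
$$

We now compare this with Theorem 4.2 of [1], whose $\widetilde O$ hides logarithms of $n$, $1/\lambda_0$ and $1/\delta$. That theorem splits at $b_0=\eta C(\lambda_0+L)/2$ for a constant $C\ge1$, so its part (a) is contained in ours. Between the two thresholds we have $b_0/(\eta\lambda_0)=O(\kappa)$, and our part (a) implies its part (b).

When $\chi=1$, the statements differ in two factors. In the width, [1] has $\eta^2(1+\lambda_0/\sqrt n)$ where (4) has $\eta^4$. In the first term of (b), it has $1+\lambda_0/\sqrt n$ where we have $\eta^2\sqrt{L/n}$.

Thus Theorem 3.1 gives the printed bounds for all $\eta\le1$, a range that covers every run of the algorithm after rescaling. For $\eta>1$ it gives them with constants depending on $\eta$. Some such dependence is necessary: Appendix C shows that the printed part (b) is false with constants uniform in $\eta$.

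## Appendix

- Appendix A: Proof of Theorem 3.1
- Appendix B: Technical Lemmas
- Appendix C: Dependence on $\eta$

## A Proof of Theorem 3.1

Use the normalization of Section 2 and put
$$
M_0=\sqrt{3(Y^2+1)n/\delta},\qquad D=\frac{M_0}{\lambda_0}+\frac{\chi}{\beta\sqrt\varepsilon},\qquad \tau=\frac{6n^{3/2}}{\sqrt m}.
$$
Note that $D\ge\delta^{-1/2}\ge1$. For large $C_Y$, the width condition (4) implies
$$
\tau D\le\frac{\lambda_0\delta}{200\,n^2}.\tag{5}
$$

### A.1 Lemmas for Theorem 3.1

**Lemma A.1 (Linearization).** *With probability at least $1-\delta/3$, for all $k\ge0$,*
$$
e_{k+1}=(I-H/b_{k+1})e_k+\xi_k,\qquad\|\xi_k\|\le\rho_k\ell_k,\qquad \rho_k:=\tau\,(\delta^{-1/4}+P_{k+1}).
$$

*Proof.* Let $H(0)$ be the matrix obtained by replacing the expectation in Definition 3.1 with the average over $w_1(0),\dots,w_m(0)$. Let $F_i(R)$ be the fraction of neurons with $|w_r(0)^\top x_i|\le R$, whose mean is at most $R$. Put $t=2\delta^{-1/4}\sqrt{n/m}$. By the Hoeffding and Dvoretzky–Kiefer–Wolfowitz inequalities,
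$$
|H(0)_{ij}-H_{ij}|\le t,\qquad F_i(R)\le R+t\qquad\text{for all } i,j\text{ and all }R\ge0,
$$
except with probability $4n^2\exp(-8n/\sqrt\delta)\le\delta/8$. The last bound uses $\exp(-x)\le2/x^2$.

Step $j$ moves each $w_r$ by at most $\sqrt{n/m}\,\ell_j$. Hence $w_r(k)$ and $w_r(k+1)$ lie within $R=\sqrt{n/m}\,P_{k+1}$ of $w_r(0)$. Write
$$
\sigma(w_r(k+1)^\top x_i)-\sigma(w_r(k)^\top x_i)=\theta_{ir}\,(w_r(k+1)-w_r(k))^\top x_i,\qquad\theta_{ir}\in[0,1],
$$
taking $\theta_{ir}=\mathbb I\{w_r(0)^\top x_i\ge0\}$ whenever $|w_r(0)^\top x_i|>R$. Substituting the gradient gives the exact identity
$$
e_{k+1}=(I-\widetilde H/b_{k+1})e_k,\qquad \widetilde H_{ij}=\frac{x_i^\top x_j}m\sum_r\theta_{ir}\,\mathbb I\{w_r(k)^\top x_j\ge0\}.
$$
A neuron contributes equally to $\widetilde H_{ij}$ and $H(0)_{ij}$ unless it is counted by $F_i(R)$ or $F_j(R)$. Each exception changes the entry by at most $1/m$. So $|\widetilde H_{ij}-H_{ij}|\le2R+3t$, and $\|\widetilde H-H\|\le n(2R+3t)\le\rho_k$. ∎

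From now on we work on the events of Lemma A.1 and Lemma B.1, which hold together with probability at least $1-\delta$. Lemma B.1 concerns only the initialization and gives
$$
\|e_0\|\le M_0,\qquad |v_1^\top e_0|\ge\delta\sqrt L/12 .\tag{6}
$$
Fix any $T$ such that $\|e_k\|^2>\varepsilon$ for all $k\le T$. It suffices to show that $T$ obeys the bounds of the theorem. A *step* means an index $0\le k<T$.

**Lemma A.2 (Path Length).** *Every step $k$ satisfies $P_{k+1}\le4n^{3/2}D$ and $\rho_k\le\lambda_0/(4\sqrt n)$.*

*Proof.* Call a step $j$ *early* if $\chi=1$ and $b_{j+1}<L$. The early steps form an initial segment, so (2) and (3) give
$$
\sum_{j\text{ early}}\ell_j\le\sum_{j\text{ early}}\frac{2(b_{j+1}-b_j)}{\beta\sqrt\varepsilon}\le\frac{2\chi L}{\beta\sqrt\varepsilon}\le nD.
$$
Let $\mu_i=\lambda_i$ if $\chi=1$, and $\mu_i=\lambda_0$ if $\chi=0$. Define the norm
$$
\Phi(z)=\sum_i\frac{|v_i^\top z|}{\mu_i}\le\frac{\sqrt n}{\lambda_0}\|z\|,
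$$
and write $\tilde e_j=(I-H/b_{j+1})e_j$.

If $j$ is not early, then either $\chi=1$ and $b_{j+1}\ge L$, or $\chi=0$ and $b_{j+1}\ge(\lambda_0+L)/2$. In both situations $|1-\lambda_i/b_{j+1}|\le1-\mu_i/b_{j+1}$, so $\Phi(\tilde e_j)\le\Phi(e_j)-\ell_j$. If $j$ is early, then $|1-\lambda_i/b_{j+1}|\le1+\mu_i/b_{j+1}$, so $\Phi(\tilde e_j)\le\Phi(e_j)+\sqrt n\,\ell_j$. Thus every step satisfies
$$
\ell_j\le\Phi(e_j)-\Phi(\tilde e_j)+2\sqrt n\,\ell_j\,\mathbb I\{j\text{ early}\}.\tag{7}
$$

Suppose the lemma holds for all $j<k$. For these $j$ we have $\Phi(e_{j+1})-\Phi(\tilde e_j)\le\Phi(\xi_j)\le\ell_j/4$. Summing (7) over $j\le k$ and dropping $-\Phi(\tilde e_k)$ gives
$$
P_{k+1}\le\Phi(e_0)+\tfrac14P_k+2n^{3/2}D\le\tfrac14P_{k+1}+3n^{3/2}D.
$$
Hence $P_{k+1}\le4n^{3/2}D$, and $\rho_k\le5n^{3/2}\tau D\le\lambda_0/(4\sqrt n)$ by (5). ∎

Let $K$ be the number of steps with $b_{k+1}<(\lambda_0+L)/2$, and define
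$$
M=\max\Big\{M_0,\ \frac{2\chi L}{\sqrt\beta}\Big\},\qquad \Lambda=\frac{\max\{b_0,L\}}{\lambda_0}+\frac{2\beta M^2}{\lambda_0^2}.
$$

**Lemma A.3 (Bounded Loss and Contraction).** *For all $k\le T$ we have $\|e_k\|\le M$ and $b_k\le\lambda_0\Lambda$. Moreover, $T\le K+\Lambda\log(M^2/\varepsilon)$.*

*Proof.* By Lemma A.1,
$$
\|e_{k+1}\|\le\big(\max\{b_{k+1}-\lambda_0,\ L-b_{k+1}\}+\rho_k\big)\,\ell_k .\tag{8}
$$
Since $\rho_k\le\lambda_0/2$ and $\ell_k\le\beta^{-1/2}$, this gives
$$
\|e_{k+1}\|\le 2L/\sqrt\beta\quad(k<K),\qquad \|e_{k+1}\|\le\|e_k\|-\tfrac12\lambda_0\ell_k\quad(K\le k<T).
$$
Note that $K=0$ when $\chi=0$. Therefore $\|e_k\|\le M$ throughout, and $\sum_{K\le k<T}\ell_k\le2M/\lambda_0$. By (2),
$$
b_T\le b_K+2\beta M^2/\lambda_0\le\lambda_0\Lambda.
$$
Each step $k\ge K$ thus multiplies $\|e_k\|$ by at most $1-1/(2\Lambda)$. Hence $\varepsilon<\|e_T\|^2\le M^2\exp(-(T-K)/\Lambda)$. ∎

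### A.2 Case (a)

Here $K=0$, $M=M_0$ and $L\le2b_0$. Lemma A.3 gives
$$
T\le\Big(\frac{2b_0}{\lambda_0}+\frac{2\beta M_0^2}{\lambda_0^2}\Big)\log\frac{M_0^2}\varepsilon ,
$$
which is part (a) after undoing the normalization. ∎

### A.3 Case (b)

Each step raises $b_k^2$ by at least $\beta\varepsilon$, so $K\le L^2/(\beta\varepsilon)$. With Lemma A.3, this already proves polynomial-time convergence. To obtain the stated bound we lower $L^2$ to $\sqrt L$, by using this count only in a narrow window around $L/2$.

Put $\gamma=(2L)^{-3/2}$. By (3) and the definition of $M$, we have $1\le1/\gamma\le\kappa^2\le\Lambda$. Split the steps into three consecutive groups, of sizes $T_1,T_2,T_3$.

**Below the window: $b_{k+1}\le L/(2+\gamma)$.** Let $s_k=|v_1^\top e_k|$ and $q_k=L/b_{k+1}-1$. Then $q_k\ge1+\gamma$ and $q_k\ge L/(2b_{k+1})$, so Lemma A.1 gives
$$
s_{k+1}\ge q_k\big(s_k-2\rho_k\|e_k\|/L\big).
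$$
Dividing by $q_0\cdots q_k$ and summing, we obtain
$$
\frac{s_{T_1}}{q_0\cdots q_{T_1-1}}\ge s_0-\frac2L\sum_{k<T_1}\frac{\rho_k\|e_k\|}{(1+\gamma)^k}.\tag{9}
$$
Both $\delta^{-1/4}$ and $\beta^{-1/2}$ are at most $\sqrt D$, so (2) gives $\rho_k\le2\tau\sqrt D\,(k+1)$. Also,
$$
\sum_{k<T_1}\|e_k\|^2=\frac{b_{T_1}^2-b_0^2}{\beta}\le\frac{L^2D}{4},\qquad\sum_{k\ge0}\frac{(k+1)^2}{(1+\gamma)^{2k}}\le\frac{16}{\gamma^3}.
$$
By Cauchy–Schwarz, (3), (5) and (6), the term subtracted in (9) is at most
$$
8\tau D\,(2L)^{9/4}\le\frac{\delta\,(2L)^{1/4}}{50}\le\frac{\delta\sqrt L}{24}\le\frac{s_0}2 .
$$
Hence $M\ge s_{T_1}\ge(1+\gamma)^{T_1}s_0/2$. Since $s_0\ge\delta/17$ and $\log(1+\gamma)\ge\gamma/2$, we get $T_1\le2\Lambda\log(34M/\delta)$.

**Inside the window: $L/(2+\gamma)<b_{k+1}<L/(2-\gamma)$.** Here $b_{k+1}^2$ lies in an interval of length $8\gamma L^2/(4-\gamma^2)^2\le\gamma L^2\le\sqrt L$. So $T_2\le1+\sqrt L/(\beta\varepsilon)$.

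**Above the window: $b_{k+1}\ge L/(2-\gamma)$.** Here $L/b_{k+1}-1\le1-\gamma$. Lemma A.2 and (3) give $\rho_k/b_{k+1}\le\lambda_0/(2L\sqrt n)\le\gamma/2$. By (8),
$$
\frac{\|e_{k+1}\|}{\|e_k\|}\le\max\Big\{1-\frac{\lambda_0}{2b_{k+1}},\ 1-\frac\gamma2\Big\}\le1-\frac1{2\Lambda}.
$$
So $T_3\le\Lambda\log(M^2/\varepsilon)$.

Adding the three counts,
$$
T=O\Big(\frac{\sqrt L}{\beta\varepsilon}+\Lambda\log\frac M{\delta\varepsilon}\Big).
$$
The first term is the first term of (b). If $M=M_0$, then $\Lambda=O(\kappa+\beta n/(\lambda_0^2\delta))$, and (b) follows. Otherwise $M^2=4L^2/\beta$ and $\Lambda\le9\kappa^2$. Applying $\log x\le x$ to $x=1/(\beta\kappa^2)$ gives
$$
\kappa^2\log M^2\le\kappa^2\log(4L^2\kappa^2)+\frac1\beta=O\Big(\kappa^2\log\frac n{\lambda_0}+\frac{\sqrt L}{\beta\varepsilon}\Big),
$$
and (b) follows again. ∎

## B Technical Lemmas

We use the following classical results. In the first three, $X_1,\dots,X_m$ are i.i.d. real random variables and $t>0$.

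- **Hoeffding.** If $X_1$ takes values in an interval of length one, then $\Pr(|\frac1m\sum_rX_r-\mathbb EX_1|>t)\le2\exp(-2mt^2)$.
- **Dvoretzky–Kiefer–Wolfowitz [12].** The empirical and true distribution functions differ by more than $t$ in supremum norm with probability at most $2\exp(-2mt^2)$.
- **Berry–Esseen [13].** If $X_1$ has mean zero and variance $\nu^2>0$, the distribution functions of $m^{-1/2}\sum_rX_r$ and $N(0,\nu^2)$ differ by at most $\mathbb E|X_1|^3/(\nu^3\sqrt m)$.
- **Schur.** The entrywise product of two positive semidefinite matrices is positive semidefinite.
- **Arc-cosine formula [14].** For unit vectors $x,x'$ at angle $\theta$ and $w\sim N(0,I)$, we have $\mathbb E[\sigma(w^\top x)\sigma(w^\top x')]=(\sin\theta+(\pi-\theta)\cos\theta)/(2\pi)$.

**Lemma B.1 (Initial Residual).** *Under (5), each inequality in (6) fails with probability at most $\delta/3$.*

*Proof.* We have $\mathbb E\|e_0\|^2=\|y\|^2+n/2$, so Markov's inequality gives the first claim.

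For the second, $v_1^\top u(0)=m^{-1/2}\sum_rX_r$, where the variables $X_r=a_r\sum_i[v_1]_i\,\sigma(w_r(0)^\top x_i)$ are i.i.d. and centered. Minkowski's inequality gives $\mathbb E|X_1|^3\le2n^{3/2}$. We claim that their variance $\nu^2$ is at least $L/3$.

Let $G_{ij}=x_i^\top x_j$. By Jensen's inequality,
$$
z^\top Hz=\mathbb E\Big\|\sum_iz_ix_i\,\mathbb I\{w^\top x_i\ge0\}\Big\|^2\ge\tfrac14z^\top Gz,
$$
so $G\preceq4LI$. Since $G$ has unit diagonal, Schur's theorem gives $G^{\circ2p}\preceq(4LI)\circ G^{\circ(2p-1)}=4LI$ for all $p\ge1$. On $[-1,1]$ we have $\sqrt{1-x^2}=1-\sum_{p\ge1}c_px^{2p}$, with $c_p>0$ and $\sum_pc_p=1$. The arc-cosine formula now yields
$$
\nu^2=v_1^\top\Big(H+\frac1{2\pi}\Big(\mathbf 1\mathbf 1^\top-\sum_{p\ge1}c_pG^{\circ2p}\Big)\Big)v_1\ge L-\frac{4L}{2\pi}\ge\frac L3 .
$$

Let $h=\delta\sqrt L/12$. Under $N(0,\nu^2)$, any interval of length $2h$ has probability at most $h/\nu\le\delta/6$. Berry–Esseen, together with $\nu^2\ge1/6$ and (5), gives
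$$
\Pr\big(|v_1^\top u(0)-v_1^\top y|<h\big)\le\frac\delta6+\frac{4n^{3/2}}{\nu^3\sqrt m}\le\frac\delta6+10\tau\le\frac\delta3 .\qquad∎
$$

## C Dependence on $\eta$

This example is not used in the proof. It shows that the constants in [1, Theorem 4.2(b)] cannot be uniform in $\eta$.

Take one scalar data point $x_1=y_1=1$, with $\varepsilon=\delta=1/4$ and $(\alpha,b_0,\eta)=(t^3,t^5,t^6)$. Since $\eta^2/\alpha^4=1$, the width required in [1] stays bounded as $t\to\infty$. Fix any $m$ and any initialization with $u(0)\le0$. By symmetry, such initializations have probability at least $1/2$.

The first stepsize is asymptotic to $t$. For large $t$, the first step therefore makes $w_r<0$ for every neuron with $a_r=-1$. If any neurons remain active, they have $a_r=1$ and $w_r=\Theta(t)$, so $e_1$ is positive and of order $t$. Then $b_2^2=t^{10}+O(t^8)$, and the second step subtracts $\Theta(t^2)$ from each active weight. The constants here may depend on the fixed initialization.

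After two steps all weights are negative, so the gradient and the prediction are zero from then on. The squared error is at least $1$ at every iteration. By Fatou's lemma, the probability of never reaching error $\varepsilon$ has lower limit at least $1/2>\delta$ as $t\to\infty$.
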